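# On Variable Frequencies in Inductive Inference of Extended Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended pattern languages are learnable in the limit if every variable occurs a prescribed number of times. This paper asks which *sets* $F$ of variable frequencies can be admitted without losing learnability. For terminal-free patterns over two letters and decidable $F$ the answer is arithmetic: the class is learnable if and only if no element of $F\setminus\{1\}$ divides another and $F\setminus\{1\}$ is not an additive basis. Thus every finite set of primes can be admitted, and so can the set of all Fermat numbers, but not the set of all primes.

For patterns with terminal symbols we show that $F$ can be admitted over some finite non-unary alphabet if and only if $F$ is finite. The number of letters needed for the frequencies $1,\dots,m$ is linear in $m$. The frequencies $l,\dots,m$ can be admitted over every such alphabet if and only if $m<2l$.

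## 1 Introduction

Extended pattern languages, introduced by Shinohara [Shi82], are a standard object of study in Gold's model of learning from positive data [Gol67]. Wright [Wri89] showed that they are learnable if the number of variables is bounded. Mitchell [Mit98] did the same for unary and infinite alphabets and, over any alphabet, for the *quasi-regular* patterns, whose variables all have one prescribed frequency. Reidenbach ([Rei02], [Rei06]) proved that over two letters the pattern $x_1^2x_2^2x_3^2$ has no telltale, so that even the terminal-free languages are not learnable. He later showed that the terminal-free class is learnable over all other alphabets, whereas the full class is not learnable over three or four letters ([Rei08]; see [MZ26] for a recent account).

A remark in [Rei02] points out that $x_1^2x_2^2x_3^2$ is itself quasi-regular. Its language becomes hard to learn only when patterns with other frequencies compete with it. This raises the question of which frequencies can coexist in a learnable class. The closest result we know is due to Gao [Gao19], who adapted Reidenbach's proof to terminal-free patterns with frequencies at most 4.

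Sections 3 and 4 answer the question for terminal-free patterns. There are exactly two obstacles to learning, one multiplicative and one additive. Sections 5 and 6 admit terminal symbols. We will see that frequencies up to $m$ are learnable over $2m+3$ letters but not over $k$ letters for $2\le k<m/2$. An infinite set of frequencies, however sparse, is not learnable over any finite non-unary alphabet. Section 7 determines the intervals of frequencies to which Mitchell's theorem extends.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet of *terminals* containing two distinct letters $\mathtt a,\mathtt b$, and $X$ is an infinite set of *variables*. The empty word is $e$, and $|w|_c$ counts the occurrences of $c$ in $w$. A *pattern* is a non-empty word $\alpha$ over $\Sigma\cup X$; it is *terminal-free* if $\alpha\in X^+$. We write $\mathrm{var}(\alpha)$ for its set of variables and call $|\alpha|_x$ the *frequency* of $x$.

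All morphisms fix the terminals. A *substitution* is a morphism into $\Sigma^*$, and $L(\alpha)$ is the set of images of $\alpha$ under substitutions. Clearly $\phi(\alpha)=\beta$ implies $L(\beta)\subseteq L(\alpha)$. Every pattern has the form $\alpha=\alpha_0c_1\alpha_1\cdots c_n\alpha_n$ with $c_i\in\Sigma$ and *gaps* $\alpha_i\in X^*$. The word $\alpha^0:=c_1\cdots c_n$ is the unique shortest word of $L(\alpha)$.

A pattern $\alpha$ is *reduced* if every morphism $\theta$ with $\theta(\alpha)=\alpha$ is the identity on $\mathrm{var}(\alpha)$. Any other such $\theta$ erases some variable, and deleting that variable from $\alpha$ preserves the language. Hence we can effectively reduce any pattern without changing the frequencies of the remaining variables.

Let $\phi(\alpha)=\beta$. A variable $z$ of $\phi(x)$ is *private* to $x$ if $|\beta|_z=|\alpha|_x$, that is, if $z$ occurs once in $\phi(x)$ and in no other $\phi(y)$. Suppose that $\phi$ maps variables into $X^*$ and that every $x\in\mathrm{var}(\alpha)$ has a private variable. Mapping one such variable back to each $x$ and erasing all others turns $\beta$ into $\alpha$, so $L(\beta)=L(\alpha)$. This argument is taken from [Rei02].

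For a set $F$ of positive integers, $\mathrm{Pat}_F$ is the set of patterns all of whose frequencies lie in $F$, and $\mathrm{Pat}^{\rm tf}_F$ is its terminal-free part. The corresponding classes of languages are $\mathrm{PAT}_F$ and $\mathrm{PAT}^{\rm tf}_F$.

We call $F$ *primitive* if none of its elements divides another. We call $F$ a *basis* if $F\neq\emptyset$ and, for some $h$, every sufficiently large multiple of $\gcd F$ is a sum of at most $h$ elements of $F$. Summands may be repeated. Every basis is infinite.

Let $\langle F\rangle$ be the set of all sums of elements of a non-empty set $F$. It is well known that $\langle F\rangle$ contains all large multiples of $\gcd F$ and equals $\langle D\rangle$ for some finite $D\subseteq F$. For such a $D$ it follows that
$$n\in\langle D\rangle\ \Longrightarrow\ f-n\in\langle D\rangle\ \text{ for all sufficiently large } f\in F. \tag{$*$}$$

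A class of languages is *inferrable from positive data* if some computable strategy, reading any enumeration of any language in the class, converges to a pattern for that language. A *telltale* for a member $L$ of the class is a finite $T\subseteq L$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$. We rely on two known results.

**Fact 1** ([JSSY95]). *For terminal-free $\alpha,\beta$ we have $L(\beta)\subseteq L(\alpha)$ if and only if $\phi(\alpha)=\beta$ for some morphism $\phi:X^*\to X^*$.*

**Fact 2** ([Ang80]; see also [JORS99]). *Every member of an inferrable class has a telltale. Conversely, the class generated by a decidable set of patterns is inferrable if a telltale for $L(\alpha)$ can be enumerated effectively from each of its patterns $\alpha$.*

Following [Rei02], a *passe-partout* for $\alpha$ and a finite $W\subseteq L(\alpha)$ is a pattern $\beta$ with $W\subseteq L(\beta)\subsetneq L(\alpha)$. If a set of patterns contains $\alpha$ and a passe-partout for every such $W$, then its class of languages is not inferrable.

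## 3 Non-Learnable Classes of Terminal-Free Patterns

The passe-partouts of [Rei02] arise by turning the letters of the given words into variables. We refine this device so that it controls the resulting frequencies.

**Definition 1 (Grouping).** *Let $\sigma$ be a substitution and $\alpha\in\mathrm{Pat}_F$. A* cell *of $y\in\mathrm{var}(\alpha)$ is a position of $\sigma(y)$. It carries the letter at that position and has* weight *$|\alpha|_y$. A* grouping *is a partition of all cells into groups such that the cells of each group carry the same letter and have total weight in $F$. It* ties *$x$ if no cell of $x$ forms a group on its own.*

Cells not mentioned in the description of a grouping will be singletons. If $\sigma(x)=e$, every grouping ties $x$.

**Lemma 1.** *Let $\alpha\in\mathrm{Pat}_F$ and $x\in\mathrm{var}(\alpha)$. Suppose that every word of $L(\alpha)$ is generated by a substitution with a grouping that ties $x$. Then for every finite $W\subseteq L(\alpha)$ there is a morphism $\phi:X^*\to X^*$ such that $\beta=\phi(\alpha)$ satisfies*

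- *$\beta\in\mathrm{Pat}_F$ and $W\subseteq L(\beta)\subseteq L(\alpha)$, and*
- *$|\beta|_z>|\alpha|_x$ for every variable $z$ of $\phi(x)$.*

*If every group with a cell of $x$ also has a cell of a fixed variable $y$, then every variable of $\phi(x)$ occurs in $\phi(y)$.*

*Proof.* We may assume that $W$ contains a non-empty word. For each $w\in W$ choose a substitution $\sigma_w$ and a grouping as stated, and introduce a new variable for each group. Let $\phi_w(y)$ arise from $\sigma_w(y)$ by replacing each cell with the variable of its group. Put $\phi(y):=\prod_{w\in W}\phi_w(y)$.

The frequency of a variable in $\beta$ is the weight of its group. We obtain $w$ from $\beta$ by giving the variables introduced for $w$ their letters and erasing all others. All claims follow. □

To tie a variable we need spare cells. The next lemma supplies cells of several weights at once. It rests on the observation of [Rei02] that two neighbouring powers merge if they lack one of the two letters.

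**Lemma 2.** *Let $|\Sigma|=2$, let $G$ be a set of integers greater than 1, and let $D=\{r_1,\dots,r_k\}\subseteq G$. Assume that $k=1$, or that $G$ is infinite and $\langle D\rangle=\langle G\rangle$. Then there is a $d\in G$, with $d=r_1$ if $k=1$, such that for every $K\geq1$ some $\alpha\in\mathrm{Pat}^{\rm tf}_G$ has a variable $x$ of frequency $d$ with these properties:*

1. *Every word of $L(\alpha)$ is generated by a substitution that either erases $x$ or has, for each $r\in D$ and $c\in\Sigma$, at least $K$ cells of weight $r$ that carry $c$ and do not belong to $x$.*
2. *If $\phi:X^*\to X^*$ is a morphism and all variables of $\phi(x)$ have frequency greater than $d$ in $\phi(\alpha)$, then $L(\phi(\alpha))\neq L(\alpha)$.*

*Proof.* A *box* $[\gamma]_r$ is a word $(s\,\gamma\,s')^r$, where the variables $s,s'$ occur nowhere else. Take distinct variables $y_{j,i}$, $q_1,\dots,q_k$ and $p_2,\dots,p_k$. Put $p_1:=q_1$, $x:=p_k$, and
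$$A_j:=y_{j,1}^{r_j}\,y_{j,2}^{r_j}\cdots y_{j,2K}^{r_j}\;q_j^{r_j}\;y_{j,0}^{r_j},$$
$$\alpha:=A_1\cdots A_k\;[p_1p_2q_2]_{r_1}\cdots[p_{k-1}p_kq_k]_{r_1}\;P.$$
For $k=1$ we simply take $\alpha=A_1$. Otherwise $P$ is a product of boxes $[p_j]_r$ and $[q_j]_r$, $r\in D$, that raises the frequencies of all $p_j$ and $q_j$ to elements of $G$. Such a product exists by $(*)$. Neither $P$ nor $d:=|\alpha|_x$ depends on $K$.

*Property 1.* Suppose that $\sigma(y_{j,1}\cdots y_{j,2K})$ contains some letter fewer than $K$ times. Then, for some $i$, both $\sigma(y_{j,2i-1})$ and $\sigma(y_{j,2i})$ are powers of the other letter. Give their product to $y_{j,2i-1}$, and move the images of $y_{j,2i+1},\dots,y_{j,2K},q_j$ one variable to the left. Now erase $q_j$ and $p_j,\dots,p_k$.

The image of $A_j$ is unchanged. In every box $[\gamma]_r$ the erased variables form a prefix or a suffix of $\gamma$, so $s$ or $s'$ can take over their images. Hence the same word is generated with $x$ erased.

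*Property 2.* Suppose the languages are equal. By Fact 1 there is a $\psi$ such that $\theta:=\psi\circ\phi$ fixes $\alpha$. Call a variable *heavy* if its frequency in $\alpha$ exceeds $d$. Then $\theta(x)$ consists of heavy variables, and so does the image of every heavy variable. Thus no positive power of $\theta$ maps $x$ to $x$.

We use the standard factorisation of fixed words (cf. [Hea81]). Only finitely many morphisms on $\mathrm{var}(\alpha)$ fix $\alpha$, so some positive power $\eta$ of $\theta$ is idempotent. Say that $y$ *survives* if $\eta(y)\ne e$. By idempotence the image of a surviving variable contains a surviving variable. Comparing the subsequences of surviving variables in $\alpha$ and $\eta(\alpha)$, we see that this image contains $y$ once and no other surviving variable. So $\alpha=\eta(\alpha)$ is a product of *blocks* $\eta(y)$, and each block is used at least twice.

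All occurrences of $y=y_{j,i}$ are consecutive. A block of length at least 2 containing $y$ would contain a factor $zy$ or $yz$ with $z\neq y$, but such a factor occurs only once in $\alpha$. So every occurrence of $y_{j,i}$ is a block. Therefore the factor $q_j^{r_j}$ of $A_j$ is a product of blocks, and $\eta(q_j)=q_j$.

If also $\eta(p_{j-1})=p_{j-1}$, then the middle symbol of $p_{j-1}p_jq_j$ lies between two blocks and is itself a block. By induction $\eta(x)=x$, a contradiction. □

**Theorem 1.** *Let $|\Sigma|=2$. If $G:=F\setminus\{1\}$ is not primitive or is a basis, then $\mathrm{PAT}^{\rm tf}_F$ is not inferrable from positive data.*

*Proof.* By Lemmas 1 and 2 it suffices to choose $D$ and $K$ so that the spare cells of Lemma 2 allow us to tie $x$. We treat each letter separately. Let $N$ be the number of cells of $x$ carrying it.

*Case (i): $d,nd\in G$ for some $n\geq2$.* Take $D=\{d\}$ and $K=n$. Add fewer than $n$ spare cells to the $N$ cells of $x$ so that their number is divisible by $n$, and form groups of size $n$.

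*Case (ii): $G$ is a basis.* Take a finite $D\subseteq G$ with $\langle D\rangle=\langle G\rangle$, and let $d$ be given by Lemma 2. Choose $h,B\ge1$ such that every multiple of $\gcd G$ from $B$ onwards is a sum of at most $h$ elements of $G$. Put $C:=h(B+d)$ and $K:=dC$. Write
$$d(N+C)=f_1+\dots+f_t,\qquad t\le h,\quad f_i\in G,$$
and let $m_i:=\max\{0,\lfloor (f_i-B)/d\rfloor\}$. Since $f_i<dm_i+B+d$, we have $\sum m_i\geq N$. Choose integers $0\le n_i\le m_i$ with $\sum n_i=N$.

The numbers $f_i-dn_i$ are non-negative and add up to $K$. If $n_i>0$, then $f_i-dn_i$ is a multiple of $\gcd G$ of size at least $B$, hence a non-empty sum of elements of $D$. For each such $i$ form a group from $n_i$ cells of $x$ and one spare cell of the appropriate weight for each summand. This group has weight $f_i$. At most $K$ spare cells are used in total. □

## 4 The Importance of Word Lengths

We now show that there are no further obstacles. The telltales will consist of words whose lengths are hard to compose from the admitted frequencies. To limit their ambiguity we use words made of many distinguishable segments, as in [JSSY95], [FRS06] and [Rei08].

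**Definition 2 (Segmented).** *A* segment *is a word $c\,(c')^{\ell}c$ with letters $c\neq c'$ and exponent $\ell\geq4$. A substitution $\sigma$ is* $n$-segmented *for $\beta$ if each $\sigma(z)$, $z\in\mathrm{var}(\beta)$, is a product of at least $n$ segments, and no exponent is used twice among all these products. We also allow one extra letter between two segments of one product.*

**Lemma 3.** *Let $\alpha^0=\beta^0$, let $\sigma$ be $|\alpha|$-segmented for $\beta$, and let $\tau(\alpha_i)=\sigma(\beta_i)$ for all corresponding gaps.*

1. *There is a morphism $\phi:X^*\to X^*$ with $\phi(\alpha)=\beta$.*
2. *Suppose that $\beta=\alpha$ is reduced and $\sigma(x)=uvu'$, where $u$ consists of the first and $u'$ of the last $|\alpha|$ segments. Then $v$ is a factor of $\tau(x)$.*

*Proof.* In the words $\sigma(\beta_i)$, the maximal runs of at least four equal letters are exactly the middle parts of the segments. Hence a segment occurs only where $\sigma$ has placed it, and these occurrences do not overlap.

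Call a segment *intact* if each of its occurrences lies within the $\tau$-image of a single symbol of $\alpha$. There are fewer than $|\alpha|$ borders between symbols, so any $|\alpha|$ segments include an intact one. Choose an intact segment $S_z$ of each $\sigma(z)$. Define $\phi(y)$ by reading $\tau(y)$ from left to right and writing $z$ for each occurrence of $S_z$. Then $\phi(\alpha_i)=\beta_i$ for all $i$.

In the second statement $\phi$ must be the identity. So $S_x$ occurs once in $\tau(x)$ and in no other $\tau(y)$. Its leftmost occurrence in the gaps therefore lies in the $\tau$-image of the leftmost $x$. This holds whether we choose $S_x$ in $u$ or in $u'$, and the two leftmost occurrences enclose $v$. □

**Theorem 2.** *Let $F$ be decidable. If $G:=F\setminus\{1\}$ is primitive and not a basis, then $\mathrm{PAT}^{\rm tf}_F$ is inferrable from positive data.*

*Proof.* Let $\alpha\in\mathrm{Pat}^{\rm tf}_F$. A terminal-free pattern generates $\mathtt a$ if and only if it has a variable of frequency 1, and then it generates $\Sigma^*$. In that case $\{\mathtt a\}$ is a telltale. So assume that $\alpha$ is reduced and has its frequencies in $G$.

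Fix $x\in\mathrm{var}(\alpha)$ and put $d:=|\alpha|_x$. For $N\ge N_0$ let $\sigma_N$ be an $|\alpha|$-segmented substitution with $\sigma_N(x)=u\,\mathtt{ab}^N\mathtt a\,u'$ as in Lemma 3, in which nothing else depends on $N$. Then $|\sigma_N(\alpha)|=C+dN$ for a constant $C$ divisible by $\gcd G$. By Lemma 3 every substitution $\rho$ with $\rho(\alpha)=\sigma_N(\alpha)$ has $|\rho(x)|\geq N$, and therefore
$$\sum_{y\in\mathrm{var}(\alpha)\setminus\{x\}}|\rho(y)|\le C. \tag{1}$$

We claim that for some $N\geq N_0$ the number $C+dN$ is not a sum of at most $C$ elements of $G$. To see this, fix a representative in $\langle G\rangle$ of each residue class modulo $d$ that consists of multiples of $\gcd G$. Every large multiple of $\gcd G$ is the sum of one of these finitely many representatives and a number $C+dN$ with $N\geq N_0$. If the claim failed, $G$ would thus be a basis.

As $G$ is decidable, we can find such an $N$. Put $w_x:=\sigma_N(\alpha)$ and $T:=\{w_x\mid x\in\mathrm{var}(\alpha)\}$.

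Let $T\subseteq L(\beta)\subseteq L(\alpha)$ with $\beta\in\mathrm{Pat}^{\rm tf}_F$. By Fact 1 we have $\beta=\phi(\alpha)$, so all frequencies of $\beta$ lie in $G$. Suppose that some $x$ has no private variable. A variable occurring only in $\phi(x)$ has a frequency divisible by $d$, and by primitivity it would be private. Hence every variable of $\beta$ occurs in some $\phi(y)$ with $y\neq x$.

Let $\tau(\beta)=w_x$. Applying (1) to $\tau\circ\phi$ gives $\sum_{z\in\mathrm{var}(\beta)}|\tau(z)|\le C$. But then
$$|w_x|=\sum_{z\in\mathrm{var}(\beta)}|\tau(z)|\cdot|\beta|_z$$
is a sum of at most $C$ elements of $G$, a contradiction. So every $x$ has a private variable and $L(\beta)=L(\alpha)$. Thus $T$ is a telltale, and Fact 2 applies. □

**Corollary 1.** *Let $|\Sigma|=2$ and let $F$ be decidable. Then $\mathrm{PAT}^{\rm tf}_F$ is inferrable from positive data if and only if $F\setminus\{1\}$ is primitive and not a basis.*

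By [Rei08] no other alphabet imposes any condition on $F$ in the terminal-free case.

*Example 1.* Consider terminal-free patterns over two letters.

- The frequencies $1,\dots,m$ give a learnable class exactly for $m\le3$.
- Every finite set of primes gives a learnable class.
- The set of all primes does not, since it is a basis by Schnirelmann's theorem [Sch33].
- The Fermat numbers $2^{2^n}+1$ give a learnable class. They are pairwise coprime, and only $O(\log\log N)$ of them lie below $N$, which is too few for a basis.

## 5 Bounded Frequencies and Large Alphabets

We turn to patterns with terminals. Ohlebusch and Ukkonen [OU97] extended Fact 1 to pairs of patterns with the same terminal structure, provided that two letters occur in neither pattern. Bounded frequencies permit a local version of this idea: each variable only has to avoid the terminals bordering its own gaps.

**Theorem 3.** *If $|\Sigma|\geq2m+3$, then $\mathrm{PAT}_{\{1,\dots,m\}}$ is inferrable from positive data.*

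*Proof.* Let $\alpha=\alpha_0c_1\alpha_1\cdots c_n\alpha_n$ have frequencies at most $m$. Call a letter *safe* for $y$ if it differs from the terminals bordering every gap that contains $y$. Each variable has at least three safe letters. A substitution is *safe* if it uses only safe letters for each variable.

Let $\sigma$ be safe. Then neither $\sigma(\alpha_{i-1})$ nor $\sigma(\alpha_i)$ contains $c_i$. So the positions of the terminals form both the leftmost and the rightmost embedding of $\alpha^0$ as a subsequence of $\sigma(\alpha)$, and hence the only one. Consequently
$$\beta^0=\alpha^0\ \text{ and }\ \tau(\beta)=\sigma(\alpha)\quad\Longrightarrow\quad\tau(\beta_i)=\sigma(\alpha_i)\text{ for all }i. \tag{2}$$

Assume that $\alpha$ is reduced. For each variable $x$ choose a letter $c$ safe for $x$. Then choose a safe $|\alpha|$-segmented substitution $\sigma_x$ whose segments avoid $c$, with $\sigma_x(x)=ucu'$ as in Lemma 3. Let $T$ consist of $\alpha^0$ and all words $\sigma_x(\alpha)$.

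Suppose $T\subseteq L(\beta)\subseteq L(\alpha)$, where $\beta$ has frequencies at most $m$. Comparing shortest words gives $\beta^0=\alpha^0$. The image of $\beta$ under a safe $|\alpha|$-segmented substitution lies in $L(\alpha)$. By (2), with the roles exchanged, and Lemma 3 we obtain $\phi$ with $\phi(\alpha)=\beta$.

Now let $\tau(\beta)=\sigma_x(\alpha)$. Applying (2) and Lemma 3 to $\tau\circ\phi$ shows that $c$ occurs in $\tau(z)$ for some variable $z$ of $\phi(x)$. Apart from the terminals, $\sigma_x(\alpha)$ contains exactly $|\alpha|_x$ letters $c$. So $|\beta|_z\le|\alpha|_x$, and $z$ is private to $x$. Hence $L(\beta)=L(\alpha)$, and Fact 2 applies. □

## 6 Infinite Sets of Frequencies

In the presence of terminals, sparseness of $F$ no longer helps. We will build patterns in which a variable $x$ is needed only if other variables are at least as long, so that there are always enough spare cells.

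The construction combines two known ideas. Errors in a word are described by patterns, as in the undecidability proofs of [JSSY95] and [FR10]. A terminal may be matched inside the former image of a variable, as in [Rei08].

Fix a finite set $Y$ of variables that contains a variable $y_c$ for each $c\in\Sigma$, and a variable $x\notin Y$.

**Definition 3 (Test).** *A* test *is a triple $(\gamma,\zeta,g)$, where $\gamma$ is a pattern with its own new variables, $\zeta\in Y^*\cup xY^*$, and $g\in\Sigma$. Let finitely many tests $(\gamma_i,\zeta_i,g_i)$ be given. A substitution $\sigma$* passes *if no $\sigma(y_c)$ is empty and no $\sigma(\zeta_i)$ has a factor in $L(\gamma_i)$. A substitution $\sigma$ on $Y\cup\{x\}$ is a* witness *if*

- *$\sigma(y_c)=c$ for all $c$, and no image of a variable contains $\mathtt{aa}$;*
- *for each $i$, the prefix $\gamma_i^0$ is the only occurrence of a word of $L(\gamma_i)$ in $\gamma_i^0\,g_i\,\sigma(\zeta_i)$.*

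Take new variables $p_i,u_i$ for each test. Let the *letter* of $p_i$ be $g_i$, and let the letter of $y_c$, and of the terminal $c$, be $c$. Choose a sequence $\pi_1,\dots,\pi_M$ with $M$ odd, and an even number $\mu$, such that:

- each $p_i$ occurs once, at a position at most $\mu$;
- each $y_c$ occurs once, at a position in $\{\mu+2,\dots,M-1\}$;
- all other entries are terminals;
- the letter of $\pi_j$ is not $\mathtt a$ for even $j$ and not $\mathtt b$ for odd $j$.

The last condition can always be met by inserting terminals. With new variables $v_0,\dots,v_M$ we form the following *rows*. Each occurrence of $s$ stands for a new variable, called a *filler*.

| Type | Row | Range |
|---|---|---|
| R1 | $v_0$ | |
| R2 | $s\,\gamma_i\,p_i\,u_i\,\zeta_i$ | every test |
| R3 | $s\,u_i\,\zeta_i$ | every test |
| R4 | $s\,v_{j-1}\,v_j\,\pi_j\,s$ | $1\le j\le M$ |
| R5 | $y\,v_\mu\,v_{\mu+1}\,s$ | $y\in Y$ |
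| R6 | $x\,v_{M-1}\,v_M\,s$ | |
| R7 | $s\,t\,s\,\zeta_i$ | every test, $t\in\mathrm{var}(\gamma_i)$ |
| R8 | $s\,z\,s$ | $z\in Y\cup\{x\}$, or $z$ is some $p_i$ or $v_j$ |

A *realisation* of the tests is a pattern
$$\alpha=(\#\Gamma_1)^{r_1}(\#\Gamma_2)^{r_2}\cdots(\#\Gamma_\nu)^{r_\nu}\#,\qquad r_1,\dots,r_\nu\geq1.$$
Here each $\Gamma_l$ is a copy of a row with its own fillers, and every row of types R1–R6 is used at least once. The separator is $\#:=\mathtt{ba}^N\mathtt b$, where $N>2|\Gamma_l|$ for all $l$. Rows R7 and R8 serve only to adjust frequencies.

**Lemma 4.** *Let $\alpha$ be a realisation.*

1. *Every word of $L(\alpha)$ is generated by a substitution that passes or erases $x$.*
2. *Every witness extends to a substitution $\sigma$ such that each $\tau$ with $\tau(\alpha)=\sigma(\alpha)$ agrees with $\sigma$ on $Y\cup\{x\}$.*

*Proof.* 1. Suppose that $\sigma$ does not pass. We erase $x$ without changing the image of any row.

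*Case (i): $\sigma(y_c)=e$, where $y_c=\pi_j$.* Erase $x$ and $v_j,\dots,v_M$. Give $u_i$ the image $\sigma(u_ix)$ whenever $\zeta_i$ begins with $x$. Rows R1–R3 and R5 keep their images. In the $j$-th row R4 the right filler takes over $\sigma(v_j)$, which is possible as $\pi_j$ is empty. In all other rows the erased factors are adjacent to a filler, which takes over their images.

*Case (ii): $\sigma(\zeta_i)=w\,\rho(\gamma_i)\,w'$ for a substitution $\rho$, where $p_i=\pi_j$.* Erase $x$, all of $Y$, $p_i$, and $v_j,\dots,v_M$. Use $\rho$ on $\mathrm{var}(\gamma_i)$. Give $u_i$ the image $w'$, and give every other $u_l$ the image $\sigma(u_l\zeta_l)$.

Row R1 and rows R2 and R3 of the other tests keep their images. For test $i$, the parts after the filler now generate $\rho(\gamma_i)w'$ and $w'$, which are suffixes of the old images. The rows R4 before the $j$-th are unchanged, and in the others at most one unchanged symbol remains between the fillers. In R5 and R6 only the filler remains. In R7 and R8 the variable between the fillers is mapped to a factor of the old image of the row. In each case the fillers can supply the rest.

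2. Erase the fillers, the $u_i$ and the variables of the $\gamma_i$. Put $\sigma(p_i):=g_i$, and let $\sigma(v_j)$ be $\mathtt{aa}$ for even $j$ and $\mathtt b$ for odd $j$. Each symbol of a row contributes at most two letters to any run of $\mathtt a$'s. Thus $\#$ occurs in $\sigma(\alpha)$ only at the displayed places, and $\tau(\Gamma_l)=\sigma(\Gamma_l)$ for all $l$.

Row R2 has the image $\gamma_i^0g_i\sigma(\zeta_i)$. By the definition of a witness, $\tau(p_iu_i\zeta_i)=g_i\sigma(\zeta_i)$. Row R3 gives $|\tau(u_i\zeta_i)|\le|\sigma(\zeta_i)|$, so $\tau(p_i)$ begins with $g_i$.

Let $g$ be the letter of $\pi_j$. The $j$-th row R4 has the image $\mathtt{baa}g$ with $g\neq\mathtt a$, or $\mathtt{aab}g$ with $g\neq\mathtt b$. If $\tau(v_{j-1})=\sigma(v_{j-1})$ and $\tau(\pi_j)$ begins with $g$, then $\tau(v_{j-1})$ must stand at the beginning and $\tau(\pi_j)$ at the last position. Hence $\tau(v_j)=\sigma(v_j)$.

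Starting from R1, this gives agreement on $v_0,\dots,v_{\mu+1}$. The word $\sigma(y)\mathtt{aab}$ contains $\mathtt{aab}$ only as a suffix, so R5 gives agreement on $Y$. The induction can now be continued up to $v_M$, and R6 gives agreement on $x$. □

A first application shows that the alphabet in Theorem 3 has to grow linearly with $m$.

**Theorem 4.** *If $m\geq2|\Sigma|+1$, then $\mathrm{PAT}_{\{1,\dots,m\}}$ is not inferrable from positive data.*

*Proof.* Let $k=|\Sigma|$ and $Y=\{y_c\mid c\in\Sigma\}$. Take the tests $(c',y_c,c)$ for all letters $c'\neq c$, and let $\alpha$ use each row of types R1–R6 exactly once. Then $x$ has frequency 1, each $y_c$ has frequency $2k$, and all other frequencies are at most $k+2$.

A passing substitution has $\sigma(y_c)\in\{c\}^+$. Group the cells of $x$ carrying $c$ in pairs, and join a leftover cell to a cell of $y_c$. These groups have weight 2 or $2k+1$. Thus, for any finite $W\subseteq L(\alpha)$, Lemma 1 provides a pattern $\beta=\phi(\alpha)$.

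Take the witness with $\sigma(x)=\mathtt{ab}^n\mathtt{ab}^{n+1}\cdots\mathtt{ab}^{2n}\mathtt a$ and extend it by Lemma 4. For large $n$, each factor $\mathtt{ab}^i\mathtt a$ of $\sigma(x)$ occurs only once in $\sigma(\alpha)$. If $\tau(\beta)=\sigma(\alpha)$, then $\tau(\phi(x))=\sigma(x)$. For $n\geq|\phi(x)|$ some variable $z$ of $\phi(x)$ then has two letters $\mathtt a$ in its image, and hence one of these factors. This contradicts $|\beta|_z\geq2$. So $\beta$ is a passe-partout. □

**Theorem 5.** *If $F$ is infinite, then $\mathrm{PAT}_F$ is not inferrable from positive data over any finite alphabet with at least two letters.*

*Proof.* Let $Y$ consist of the $y_c$ and two further variables $y_1,y_2$. For a parameter $n\geq1$ take the following tests, each with its own variable $t$ where one is shown:

- (a) $(c,y_{\mathtt a},\mathtt a)$ for $c\neq\mathtt a$; $(c,y_{\mathtt b},\mathtt b)$ for $c\ne\mathtt b$; $(\mathtt{aa},y_{\mathtt a},\mathtt b)$; and $(\mathtt{bb},y_{\mathtt b},\mathtt a)$;
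- (b) $(c,\ xy_1y_2,\ \mathtt a)$ for $c\notin\{\mathtt a,\mathtt b\}$;
- (c) $(t\mathtt at\mathtt a,\ xy_{\mathtt a},\ \mathtt b)$;
- (d) $(\mathtt{bb}t\mathtt at\mathtt a,\ x\,y_{\mathtt b}^{n+1}y_{\mathtt a}\,y_i\,y_{\mathtt a}y_{\mathtt a},\ \mathtt b)$ for $i=1,2$.

*The frequencies.* Take a finite $D\subseteq F$ with $\langle D\rangle=\langle F\rangle$. All exponents $r_l$ are chosen from $D$, so the fillers have frequencies in $F$. Start with one copy of each row of types R1–R6. By $(*)$ we can add rows R7 and R3 so that the variables $t$ and $u_i$ get frequencies in $F$. These choices, and the frequencies of $x,y_1,y_2$ reached so far, do not depend on $n$.

Using rows R8, raise the frequencies of $x$ and $y_1$ to a common value $f\in F$. Raise that of $y_2$ to some $f'\in F$ whose residue class modulo $f$ contains infinitely many elements of $F$. Now fix $n\geq1$ with
$$f'+nf\in F.$$
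Finally, raise all remaining frequencies into $F$ by rows R8. This yields a realisation $\alpha\in\mathrm{Pat}_F$.

*The groupings.* Call $j_1,\dots,j_l$ the *profile* of the word $\mathtt b^{j_1}\mathtt a\cdots\mathtt b^{j_l}\mathtt a$. Let $\sigma$ pass. By (a) and (b) we have $\sigma(y_{\mathtt a})=\mathtt a$, $\sigma(y_{\mathtt b})=\mathtt b$ and $\sigma(xy_1y_2)\in\{\mathtt a,\mathtt b\}^*$. By (c) the profile of $\sigma(x)\mathtt a$ is strictly increasing. If its last term is $J$, then
$$|\sigma(x)|_{\mathtt a}\le J,\qquad|\sigma(x)|_{\mathtt b}\le1+2+\dots+J.$$

The profile of $\sigma(x)\mathtt b^{n+1}\mathtt a\,\sigma(y_i)\mathtt{aa}$ ends with $J+n+1$, the profile of $\sigma(y_i)\mathtt a$, and 0. By (d) it never drops by more than 1. So the profile of $\sigma(y_i)\mathtt a$ contains all of $1,\dots,J+n$, and
$$|\sigma(y_i)|_c\geq|\sigma(x)|_c+n-1\qquad\text{for }c\in\{\mathtt a,\mathtt b\}.$$

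For each letter, add fewer than $n$ cells of $y_1$ to the cells of $x$ and divide the result into sets of size $n$. Add one cell of $y_2$ to each set. These groups have weight $nf+f'\in F$. Hence, for any finite $W\subseteq L(\alpha)$, Lemma 1 provides $\beta=\phi(\alpha)$ such that every variable of $\phi(x)$ occurs in $\phi(y_2)$.

*The witnesses.* Let $J\geq5$ and $\sigma(y_c)=c$ for all $c$. Let $\sigma(x)\mathtt a$ have the profile $2,4,5,\dots,J$. Let $\sigma(y_1)\mathtt a$ and $\sigma(y_2)\mathtt a$ have the profile $J+n,J+n-1,\dots,1$. No image contains $\mathtt{aa}$, and the witness condition is immediate for (a) and (b). For (c) and (d) the words $\gamma^0g\,\sigma(\zeta)$ have, respectively, the profiles
$$0,0,3,4,\dots,J\qquad\text{and}\qquad2,0,3,4,\dots,J-1,\ J+n+1,J+n,\dots,1,0.$$

An occurrence of a word of $L(t\mathtt at\mathtt a)$ corresponds to consecutive terms
$$i_1',i_2,\dots,i_l,\ i_1,i_2,\dots,i_l\qquad\text{with }i_1'\geq i_1.$$
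For $\mathtt{bb}t\mathtt at\mathtt a$ we need $i_1'\geq i_1+2$. If $l=1$, only the first two terms qualify, and they give the prefix $\gamma^0$.

Let $l\geq2$. The first profile has no equal terms at distance $l$. In the second, $i_1$ stands at position 3 or later and is smaller than an earlier term, so it lies after the maximum. Its predecessor $i_l$ is then larger than $i_1$, whereas the later copy of $i_l$ is smaller. This is impossible, so $\sigma$ is a witness.

Extend $\sigma$ by Lemma 4 and suppose that $\tau(\beta)=\sigma(\alpha)$. Then $\tau\circ\phi$ agrees with $\sigma$ on $x$ and $y_2$. For each variable $z$ of $\phi(x)$, the word $\tau(z)$ is thus a common factor of $\sigma(x)$ and $\sigma(y_2)$. One profile increases and the other decreases, so $\tau(z)$ contains at most two letters $\mathtt a$. Hence $J-3=|\sigma(x)|_{\mathtt a}\le2|\phi(x)|$. This fails for large $J$, and $\beta$ is a passe-partout. □

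Theorems 3 and 5 give our second characterisation.

**Corollary 2.** *For any set $F$ of positive integers the following are equivalent:*

1. *$\mathrm{PAT}_F$ is inferrable over some finite alphabet with at least two letters.*
2. *$\mathrm{PAT}_F$ is inferrable over all sufficiently large finite alphabets.*
3. *$F$ is finite.*

## 7 Intervals of Frequencies

Mitchell's theorem makes no assumption on the alphabet. We finally determine how far its single frequency can be widened to an interval. For the positive part, compare the treatment of quasi-regular patterns in [Mit98] and [Gao19, Lemma 9].

**Theorem 6.** *Let $F=\{l,\dots,m\}$ with $1\le l\le m$. If $m<2l$, then $\mathrm{PAT}_F$ is inferrable from positive data over every $\Sigma$. If $m\geq2l$, it is not inferrable over two letters.*

*Proof.* Let $m<2l$, let $\alpha,\beta\in\mathrm{Pat}_F$, and suppose $\alpha^0\in L(\beta)\subseteq L(\alpha)$. Then $\beta^0=\alpha^0$. Apply to $\beta$ an $|\alpha|$-segmented substitution with exponents greater than $|\alpha^0|+3$. The resulting word lies in $L(\alpha)$, and the segments occur in it only where they were placed. An intact segment cannot lie in the image of a terminal. So the argument of Lemma 3 yields a morphism $\phi$ that maps the sequence of variables of $\alpha$ to that of $\beta$.

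Since $m<2l$, each variable of $\beta$ occurs in just one word $\phi(x)$, and only once. If two neighbours in $\phi(x)$ are nowhere separated by a terminal in $\beta$, deleting one of them preserves $L(\beta)$. After all such deletions, $|\phi(x)|\le|\alpha^0|+1$ for every $x$. Hence $L(\beta)$ has a pattern of length at most $|\alpha|(|\alpha^0|+1)$.

Up to renaming there are finitely many patterns $\gamma$ within this bound. We enumerate a telltale by listing $\alpha^0$ and, for each such $\gamma$, the first word found in $L(\alpha)\setminus L(\gamma)$, if there is one. Fact 2 applies.

For $m\geq2l\geq4$, the patterns and passe-partouts of Theorem 1 show that telltales are missing. It remains to treat the frequencies 1 and 2 over $\{\mathtt a,\mathtt b\}$. Consider
$$\alpha:=p_1p_2\,\mathtt a\,s\ \,p_1\,t\,p_2\ \,x\ \,q_1\,t'\,q_2\ \,s'\,\mathtt b\,q_1q_2.$$

Given $\sigma$, we may assume $\sigma(p_1p_2)\in\{\mathtt b\}^*$. Otherwise cut this word before its first $\mathtt a$, match the terminal $\mathtt a$ there, and let $s,t,x$ take over the released letters. Symmetrically, assume $\sigma(q_1q_2)\in\{\mathtt a\}^*$.

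If $\sigma(t)\in\{\mathtt b\}^*$, we can map $p_1$ to $\sigma(p_1p_2)$ and $t$ to $\sigma(tx)$, and erase $p_2$ and $x$. The case $\sigma(t')\in\{\mathtt a\}^*$ is symmetric. Otherwise $t$ has a cell carrying $\mathtt a$ and $t'$ has one carrying $\mathtt b$, so $x$ can be tied by groups of weight 2. For any finite $W\subseteq L(\alpha)$, Lemma 1 now provides $\beta=\phi(\alpha)$.

Let $u:=\mathtt a\,(\mathtt{ab}^3\mathtt a)(\mathtt{ab}^4\mathtt a)\cdots(\mathtt{ab}^J\mathtt a)\,\mathtt{bb}$ with $J>|\phi(x)|+2$. For $n>|u|$ put
$$w:=\mathtt b^{2n}\mathtt a\cdot\mathtt b^n\mathtt a\mathtt b^n\cdot u\cdot\mathtt a^n\mathtt b\mathtt a^n\cdot\mathtt b\mathtt a^{2n}\in L(\alpha).$$

Let $\rho(\alpha)=w$. Then $\rho(p_1p_2)$ begins with $\mathtt b^{2n}$. After the first $\mathtt a$ of $w$ there are no occurrences of $\mathtt b^{n+1}$ and just two of $\mathtt b^n$. So $\rho(p_1)=\mathtt b^n$, and the second copies of $\rho(p_1)$ and $\rho(p_2)$ start at these two occurrences. Now $\rho(p_2)$ is a prefix of $\mathtt b^n\mathtt{aa}\cdots$, while $\rho(p_2)\mathtt a$ is a prefix of $\mathtt b^n\mathtt{ab}\cdots$. Hence $\rho(p_2)=\mathtt b^n$. The symmetric argument for $q_1,q_2$ gives $\rho(x)=u$.

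If $\tau(\beta)=w$, then $\tau(\phi(x))=u$. So one of the factors $\mathtt{ab}^i\mathtt a$, $3\le i\le J$, lies within the image of a variable of $\phi(x)$. This variable occurs twice in $\beta$, but the factor occurs only once in $w$. Thus $\beta$ is a passe-partout. □

## 8 Concluding Remarks

For patterns with terminals we have not classified all finite sets $F$ over a fixed alphabet. The answer must differ from Corollary 1. Indeed, the proof of Theorem 5 uses only finitely many elements of $F$, so over each alphabet some finite set of primes already gives a non-learnable class. We do not know whether $\{2,3,5\}$ is such a set over two letters.

Theorems 3 and 4 place the number of letters required for the frequencies $1,\dots,m$ between $m/2$ and $2m+3$. Its exact value remains open.
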